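# On Nearly Complete Orthogonal Sets with No Spurious Memories in Their Linear Span

Claude

*Autonomous unpublished manuscript*

*Abstract*—**For every sufficiently large power of two $n$, we construct at least $n-n^{0.993}$ orthogonal vectors in $\{1,-1\}^n$ whose linear span contains no $\pm1$ vector other than themselves and their negatives. Their outer-product Hopfield network has no spurious ground state, and with suitable nonzero thresholds it has no spurious stable state. With zero thresholds, a slightly smaller set of the same kind has $2^{n-o(n)}$ spurious stable states, all outside the span.**

## I. Introduction

A Hopfield network [6] of order $n$ is a pair $(W,T)$, where $W$ is an $n\times n$ matrix of weights and $T$ is a vector of thresholds. Its states are the vectors in $\{1,-1\}^n$, which we call *sign vectors*. A state $V$ is *stable* if
$$V=\operatorname{sgn}(WV-T),$$
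with $\operatorname{sgn}(0)=1$. To store orthogonal sign vectors $V_1,\dots,V_s$, where $s<n$, the outer-product method takes
$$W=\sum_{i=1}^{s}\left(V_iV_i^T-I_n\right) \tag{1}$$
and, in its usual form, $T=0$. We call a state *spurious* if it differs from all the $\pm V_i$.

A *ground state* is a state that minimizes the energy $-V^TWV$. Since
$$V^TWV=\sum_{i=1}^s(V_i^TV)^2-sn\le n^2-sn,$$
with equality exactly on the linear span of the $V_i$, the ground states are the sign vectors in that span. A spurious ground state is thus as deep as a stored vector.

Bruck and Roychowdhury [3] observed that all sign vectors in the span are stable, and they obtained most of their exponential lower bounds by counting them. In particular, they showed that the span of any $n-1$, $n-2$ or $n-3$ orthogonal sign vectors contains $2^{n-O(\log n)}$ sign vectors. They also remarked that in these cases there are no other stable states. How far do these facts extend to $n-k$ vectors?

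Counting suggests that the span should remain crowded whenever $k=o(n/\log n)$. Suppose that we store all but $k$ rows of a Hadamard matrix. The inner products of a sign vector with the omitted rows take at most $(n+1)^k$ values, and they determine which translate of the span contains the vector. For such $k$, almost every sign vector therefore shares its translate with $2^{n-o(n)}$ others.

Our main result is that the span itself can be an exception, even when $k$ is smaller than $n$ by a power of $n$. For every sufficiently large power of two $n$, we prove the following.

1) For every $1\le s\le n-n^{0.993}$, there are $s$ orthogonal sign vectors whose span contains exactly $2s$ sign vectors, the least possible number.
2) With the weights (1) and suitable nonzero thresholds, these $2s$ vectors are the only stable states.
3) For one such set, with $s\ge n-3n^{0.997}$, the network with zero thresholds has $2^{n-o(n)}$ stable states.

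The closest published results that we know concern independent random sign vectors. Odlyzko [8] proved that $n-10n/\log n$ of them span no spurious sign vector, with high probability. Kahn, Komlós and Szemerédi [7] extended this to $n-C$ vectors, and a recent preprint of Xie [10] reaches $n-1$. Those vectors are not orthogonal, and by [3] the last statement fails for every orthogonal set. For orthogonal vectors, Ferber, Jain and Zhao [4] bounded the number of sign vectors orthogonal to $k$ given rows by $2^{n-(1+c)k}$, with $c>0$, for a range of $k$ proportional to $n$.

We use three known ideas. They are the switching of closed quadruples in a Hadamard matrix (see Orrick [9]), the testing of linearity by short parity checks (see Blum, Luby and Rubinfeld [1]), and a folklore sparse sign representation of the inner product function.

Section II contains the construction and its consequences, and Section III contains some remarks. The Appendix sets up the notation for vectors as polynomials and should be read first.

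## II. Combinatorial Results

Throughout, $n=2^m$, and the entries of a vector are indexed by $G=\mathbb F_2^m$. The rows of the Sylvester matrix are $X_a(x)=(-1)^{a\cdot x}$, for $a\in G$. A real vector *avoids* a set $D\subseteq G$ if it is orthogonal to $X_a$ for all $a\in D$.

The construction has two parts. First we find a small set $R$ of entries such that, once a few rows are omitted, a sign vector in the span that agrees with a row on $R$ must agree with it everywhere. Then we alter a few columns and omit a few more rows, so that agreement with some row on $R$ is forced.

*Lemma 1:* Let $m\ge128$ and $\ell=\lfloor m/32\rfloor$. There are sets $R,D_0\subseteq G$ with
$$0<|R|\le0.729^{\ell}\,n,\qquad |D_0|\le0.82^{\ell}\,n$$
and the following property. Suppose that a real vector $h$ avoids a translate of $D_0$, vanishes on $R$, and satisfies $h(x)X_b(x)\ge0$ for some fixed $b$ and all $x$. Then $h=0$.

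*Proof:* We propagate the zeros of $h$ outward from $R$, using linear equations whose remaining terms all have one sign.

Cut each $x\in G$ into $\ell$ blocks $x^{(1)},\dots,x^{(\ell)}$ of 32 bits, with fewer than 32 bits left over. Let $\phi$, $E$ and $p_b$ be as in Lemma 5 of the Appendix, with $d=16$. Put
$$I(x)=\{i:\phi(x^{(i)})=1\},\qquad J(a)=\{i:a^{(i)}\in E\},$$
and define
$$R=\{x:|I(x)|<\ell/8\},\qquad D_0=\{a:|J(a)|\ge\ell/8\}.$$
The set $R$ is nonempty because $\phi$ takes the value $-1$. A uniformly random block has $\phi=1$ with probability at least $1/2$, and it lies in $E$ with probability $(3/4)^{16}<0.0101$. Markov's inequality, applied to $7^{-|I(x)|}$ and to $16^{|J(a)|}$, gives
$$\frac{|R|}{n}\le\left(7^{1/8}\cdot\frac47\right)^{\ell}\le0.729^{\ell},\qquad
\frac{|D_0|}{n}\le\left(\frac{1+15\cdot0.0101}{\sqrt2}\right)^{\ell}\le0.82^{\ell}.$$

If $h$ avoids $D_0+c$, replace $h$ by the entrywise product $hX_c$ and $b$ by $b+c$. We may thus assume that $h$ avoids $D_0$.

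Suppose that $h\ne0$. Among the points with $h(x)\ne0$, choose one with $|I(x)|$ smallest, and write $I=I(x)$. Since $x\notin R$, we have $|I|\ge\ell/8$. Let a prime denote the part of an index that lies outside the blocks in $I$, and define
$$w(y)=\begin{cases}X_{b'}(x')\displaystyle\prod_{i\in I}p_{b^{(i)}}(y^{(i)}),&\text{if }y'=x',\\[2mm] 0,&\text{otherwise.}\end{cases}$$
Every $X_a$ in the expansion of $w$ has $a^{(i)}\in E$ for all $i\in I$, and so has $a\in D_0$. Consequently $w^Th=0$.

Now let $y$ be any point with $w(y)h(y)\ne0$. From $y'=x'$ we get $I(y)\subseteq I$, and the choice of $x$ then gives $I(y)=I$. By Lemma 5, $w(y)X_b(y)>0$. Since also $h(y)X_b(y)>0$, we have $w(y)h(y)>0$. The point $y=x$ is one such point, so $w^Th>0$. This is a contradiction. □

*Lemma 2:* With $R$ and $D_0$ as in Lemma 1, there is a set $D_1$ with $|D_1|\le(m+1)|D_0|$ and the following property. If a sign vector $f$ avoids $D_1$ and agrees on $R$ with $\varepsilon X_b$, where $\varepsilon=\pm1$ and $b\in G$, then $f=\varepsilon X_b$.

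*Proof:* Since $\ell\ge4$, we have $|D_0|\le n/2$. The intersection of $m+1$ independent random translates of $D_0$ therefore has expected size at most $1/2$. Fix $m+1$ translates with empty intersection, and let $D_1$ be their union.

One of these translates misses $b$, and $h=X_b-\varepsilon f$ avoids that translate. Moreover, $h$ vanishes on $R$, and $hX_b=1-\varepsilon fX_b\ge0$. Lemma 1 gives $h=0$. □

We turn to the second part. A *plane* is a set of four distinct points of $G$ with sum zero. A sign vector is *even* on a plane if the product of its four entries there is 1. Equivalently, their sum is divisible by 4. Every $\pm X_a$ is even on every plane.

Let $\mathcal P$ be a family of pairwise disjoint planes, with union $Z$. Its *switching map* $S$ is defined by
$$(Sf)(y)=\begin{cases}f(y)-\frac12\sum_{z\in P}f(z),&\text{if }y\in P\in\mathcal P,\\ f(y),&\text{if }y\notin Z.\end{cases}$$
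Applied to the rows $X_a$, this is the switching of closed quadruples of columns described in [9].

*Lemma 3:* The map $S$ is symmetric and orthogonal, and the vectors $SX_a$ are the rows of a Hadamard matrix. Let $V$ be a sign vector and let $P\in\mathcal P$. If $V$ is even on $P$, then $SV$ equals $V$ or $-V$ on $P$. Otherwise, all four entries of $SV$ on $P$ are divisible by 2.

*Proof:* On each plane, $S$ is the reflection that negates $(1,1,1,1)$, so it is symmetric and orthogonal. If the sum of $V$ over $P$ is 0, the four entries are unchanged. If it is $\pm4$, they are negated. If it is $\pm2$, each entry changes by 1. In particular, the $SX_a$ are orthogonal sign vectors. □

For example, $S$ sends $(1,1,1,1)$ to $(-1,-1,-1,-1)$, but it sends $(1,1,1,-1)$ to $(0,0,0,-2)$. A failed parity check thus becomes visible to linear equations. Only disjoint planes can be switched in this way, whereas the checks that we need overlap. The next lemma overcomes this by switching translates of each check.

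*Lemma 4:* Let $R\subseteq G$ be nonempty, and let $\kappa\ge2$ be a power of two with
$$32\kappa^2m^2|R|\le n. \tag{2}$$
There are a family $\mathcal P$ of disjoint planes with $|Z|\le n/\kappa$ and a set $D_2$ with $|D_2|\le m^3n/\kappa$ for which the following holds. If $V$ is a sign vector and $f=SV$ avoids $D_2$, then $f$ is a sign vector and agrees on $R$ with some $\pm X_b$.

*Proof:* Put $q=m^2|R|$. All random subspaces in this proof are uniformly distributed among the subspaces of $G$ of size $\kappa$.

*Step 1: The checks.* For each $x\in R$, with support $i_1<\dots<i_r$, take the points with supports
$$\{i_1,\dots,i_t\}\cup\{i_u\},\qquad 0\le t<u\le r.$$
Let $R'$ consist of all these points and 0, so that $R\subseteq R'$. To each point of $R'$ of weight at least two, associate the plane obtained by varying its last two nonzero coordinates. The other three points of this plane lie in $R'$ and have smaller weight. Let $\mathcal Q$ be the set of these planes. Then $|\mathcal Q|\le q$.

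Suppose that a sign vector $f$ is even on every plane in $\mathcal Q$. Choose $\varepsilon X_b$ to agree with $f$ at 0 and at the $m$ points of weight one. By induction on the weight, it agrees with $f$ on $R'$, and hence on $R$.

*Step 2: Disjoint translates.* We assign to each $Q\in\mathcal Q$ a subspace $K_Q$ of size $\kappa$ so that the planes
$$Q+z,\qquad Q\in\mathcal Q,\quad z\in K_Q\setminus\{0\}, \tag{3}$$
are pairwise disjoint. These planes will form $\mathcal P$.

Divide $\mathcal Q$ into at most $\binom m2$ classes, according to the two coordinates that vary. The planes in one class are disjoint. We treat the classes one after another, in rounds.

At the start of a round, let $\mathcal U$ be the set of unassigned planes in the current class. Let $A$ be the union of $\mathcal U$ and of all planes (3) placed so far. Then $|A|\le4q+4(\kappa-1)q=4\kappa q$. Choose a random subspace $K$. Call $Q\in\mathcal U$ *bad* if $y+\tilde y\in K$ for some $y\in Q$ and $\tilde y\in A\setminus\{y\}$, and call it *good* otherwise. By (6) of the Appendix and (2), a given $Q$ is bad with probability at most
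$$4\cdot4\kappa q\cdot\frac{\kappa}{n}\le\frac12.$$
Fix $K$ so that at least half of $\mathcal U$ is good, and set $K_Q=K$ for each good $Q$.

The new planes (3) miss $A$, so they miss the earlier ones. They also miss one another. Indeed, suppose that $y+z=\tilde y+\tilde z$, where $y,\tilde y$ lie in good planes and $z,\tilde z\in K$. Then $y+\tilde y\in K$, so $y=\tilde y$. Hence the two good planes coincide and $z=\tilde z$.

A class has at most $n/4$ planes, so it is exhausted within $m$ rounds. We use at most $m\binom m2$ subspaces in all, and $|Z|\le4\kappa q\le n/\kappa$.

*Step 3: Isolating the switched entries.* Say that a subspace $K$ *isolates* $y\in Z$ if $(y+K)\cap Z=\{y\}$. A random subspace fails to isolate $y$ with probability at most $|Z|\kappa/n\le4\kappa^2q/n\le1/8$. Since $n8^{-m}<1$, there are $m$ subspaces of size $\kappa$ such that each point of $Z$ is isolated by one of them.

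Let $D_2$ be the union of the duals $K^\perp$ of all subspaces chosen in Steps 2 and 3. There are at most $m^3$ of them, so $|D_2|\le m^3n/\kappa$.

*Step 4: Verification.* Let $V$ be a sign vector such that $f=SV$ avoids $D_2$. Then $f$ sums to zero over every coset of every chosen subspace. Outside $Z$, its entries are $\pm1$.

Let $y\in P\in\mathcal P$, and let $K$ be a chosen subspace that isolates $y$. Summing over $y+K$ shows that $-f(y)$ is a sum of $\kappa-1$ signs, so $f(y)$ is odd. By Lemma 3, $V$ is even on $P$, and $f=\pm V$ there. Thus $f$ is a sign vector, and it is even on every plane in $\mathcal P$.

Finally, let $Q\in\mathcal Q$. Adding the sums of $f$ over the cosets $y+K_Q$, for $y\in Q$, gives
$$\sum_{y\in Q}f(y)=-\sum_{z\in K_Q\setminus\{0\}}\ \sum_{y\in Q+z}f(y)\equiv0\pmod4.$$
So $f$ is even on every plane in $\mathcal Q$, and Step 1 completes the proof. □

The two parts combine to give the main result.

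*Theorem 1:* Let $n$ be a sufficiently large power of two. There is a Hadamard matrix of order $n$ with a set of at most $n^{0.993}$ rows such that the only sign vectors orthogonal to these rows are the remaining rows and their negatives. The matrix differs from the Sylvester matrix in at most $n^{0.993}$ columns.

Consequently, for every $1\le s\le n-n^{0.993}$, there are orthogonal sign vectors $V_1,\dots,V_s$ with
$$\operatorname{span}(V_1,\dots,V_s)\cap\{1,-1\}^n=\{\pm V_1,\dots,\pm V_s\}. \tag{4}$$

*Proof:* Take $R$ and $D_1$ from Lemmas 1 and 2. Let $\kappa$ be the largest power of two with $32\kappa^2m^2\cdot0.729^\ell\le1$. Then (2) holds, and $\kappa\ge2$ for large $m$. Since $\sqrt{0.729}<0.854$, we also have $1/\kappa\le12m\cdot0.854^\ell$.

Take $\mathcal P$, $S$ and $D_2$ from Lemma 4, and put $D=D_1\cup D_2$. Then
$$\frac{|D|}{n}\le(m+1)\,0.82^\ell+12m^4\,0.854^\ell,\qquad \frac{|Z|}{n}\le12m\cdot0.854^\ell.$$
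Because $0.854<2^{-32\cdot0.0071}$, both $|D|$ and $|Z|$ are $O(m^4n^{0.9929})$. For large $n$ they are at most $n^{0.993}$.

The Hadamard matrix with rows $SX_a$ agrees with the Sylvester matrix outside the columns in $Z$. Let $V$ be a sign vector orthogonal to $SX_a$ for all $a\in D$. Since $S$ is symmetric, $f=SV$ avoids $D$. By Lemma 4, $f$ is a sign vector that agrees on $R$ with some $\varepsilon X_b$. By Lemma 2, $f=\varepsilon X_b$. As $f$ avoids $D$, we have $b\notin D$, and $V=Sf=\varepsilon SX_b$.

For (4), choose any $s$ of the rows $SX_a$ with $a\notin D$. A sign vector in their span is, up to sign, a row of the matrix. By orthogonality it is one of the chosen rows. □

By (4), the network has no spurious ground state. An elementary choice of thresholds turns this into a statement about all stable states.

*Theorem 2:* Let $V_1,\dots,V_s$ be orthogonal sign vectors that satisfy (4), with $1\le s<n$. Let $W$ be given by (1), and let
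$$T=\left(n-s-\tfrac12\right)V_1.$$
Then the stable states of $(W,T)$ are exactly $\pm V_1,\dots,\pm V_s$. In particular, such a network exists whenever $n$ is a sufficiently large power of two and $1\le s\le n-n^{0.993}$.

*Proof:* Put $k=n-s$. For a sign vector $V$, write
$$WV=kV-Y,\qquad Y=nV-\sum_{i=1}^s(V_i^TV)V_i. \tag{5}$$
The vector $Y$ has integer entries, and it is $n$ times the component of $V$ orthogonal to the span. Hence $V_1^TY=0$ and $V^TY=\|Y\|^2/n$.

If $Y=0$, then $V(x)(WV-T)(x)\ge1/2$ for every $x$, so $V$ is stable.

Conversely, let $V$ be stable. At every entry with $V(x)=V_1(x)$ we have
$$0\le V(x)(WV-T)(x)=\tfrac12-V(x)Y(x).$$
By integrality, $V(x)Y(x)\le0$ at these entries. Since $V+V_1$ vanishes at all other entries,
$$\|Y\|^2/n=(V+V_1)^TY\le0.$$
Thus $V$ lies in the span, and (4) applies. □

The thresholds cannot be dropped from Theorem 2. Our last result shows that, with $T=0$, counting in the span can miss all of a very large number of spurious memories.

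*Theorem 3:* Let $n$ be a sufficiently large power of two. For some $s$ with $n-3n^{0.997}\le s<n$, there are $s$ orthogonal sign vectors that satisfy (4) and whose network $(W,0)$ has $2^{\,n-O(n^{0.997}\log n)}$ stable states.

*Proof:* We omit further rows, until $k$ in (5) exceeds the entries of $Y$ for many states.

Keep $\mathcal P$, $Z$, $S$ and $D$ from the proof of Theorem 1. Let $\lambda$ be the largest power of two not exceeding $n^{0.003}$, and let $K$ be a random subspace of size $\lambda$. By (6), the expected number of affinely independent 251-tuples from $Z$ that lie in one coset of $K$ is at most
$$|Z|^{251}(\lambda/n)^{250}\le|Z|\left(n^{-0.004}\right)^{250}<1.$$
Fix $K$ with no such tuple. Every coset of $K$ then contains at most $2^{249}$ points of $Z$, which is at most $\lambda/2$ for large $n$.

Store the rows $SX_a$ with $a\notin D\cup K^\perp$. They satisfy (4), and the number $k$ of omitted rows satisfies $n/\lambda\le k\le3n^{0.997}$.

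In each coset $C$ of $K$, give every point of $Z\cap C$ its own partner in $C\setminus Z$. The remaining points of $C$ form a set $F_C$ of even size. Let $\mathcal F$ be the set of sign vectors that are constant on each plane in $\mathcal P$, take opposite values at partners, and sum to zero on each $F_C$. Every $f\in\mathcal F$ avoids $K^\perp$, and
$$|\mathcal F|\ge\prod_C\binom{|F_C|}{|F_C|/2}\ge\frac{2^{\,n-2|Z|}}{(\lambda+1)^{n/\lambda}}=2^{\,n-O(n^{0.997}\log n)}.$$

A uniform member of $\mathcal F$ can be generated as follows. Choose a uniform perfect matching of each $F_C$. Then choose an independent sign for each plane in $\mathcal P$ and for each matched pair, giving opposite values to the two ends of a pair. Once the matchings are fixed, we have $f=\sum_j\sigma_jg_j$. Here the $\sigma_j$ are independent uniform signs, and the $g_j$ are $\{0,\pm1\}$ vectors with disjoint supports of size at most 8.

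Let $\Pi$ be the orthogonal projection onto the span of $\{X_a:a\in D\}$. Each row $u$ of $\Pi$ has $\|u\|^2=|D|/n$, so $\sum_j(u^Tg_j)^2\le8n^{-0.007}$. Hoeffding's inequality [5] states that
$$\Pr\Big(\Big|\sum_jc_j\sigma_j\Big|\ge t\Big)\le2\exp\Big(-t^2\Big/\,2\sum_jc_j^2\Big).$$
It follows that $|u^Tf|\ge1/(2\lambda)$ with probability at most $2\exp(-n^{0.001}/64)$. For large $n$, at least half of the vectors $f\in\mathcal F$ therefore satisfy $\|\Pi f\|_\infty<1/(2\lambda)$.

For each such $f$, Lemma 3 shows that $V=Sf$ is a sign vector. Since $f$ avoids $K^\perp$, the vector $Y$ in (5) equals $nS\Pi f$. The absolute values in a row of $S$ sum to at most 2, so $\|Y\|_\infty<n/\lambda\le k$. Hence $\operatorname{sgn}(WV)=V$. Distinct vectors $f$ give distinct states $V$. □

## III. Conclusion

The exponential counts in [3] for the span of $n-k$ orthogonal vectors, $k\le3$, do not extend to all $k=o(n/\log n)$. When $n$ is a large power of two, omitting at most $n^{0.993}$ rows of a suitable Hadamard matrix removes every spurious sign vector from the span. We close with three remarks.

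*1) Switching is needed:* Suppose that we store $s$ rows of the Sylvester matrix itself, with $\binom s2\ge n$. Two pairs of indices then have the same sum, say $a+b=c+d$. The vector $(X_a+X_b+X_c-X_d)/2$ is a spurious sign vector in the span. Thus altering a vanishing fraction of the columns raises the largest $s$ satisfying (4) from $O(\sqrt n)$ to at least $n-n^{0.993}$.

*2) Completing Hadamard matrices:* The omitted rows in Theorem 1 form a partial Hadamard matrix with at most $n^{0.993}$ rows. It has exactly one completion, up to the order and signs of the added rows.

*3) What is not settled:* We have not determined the best exponent in Theorem 1, and we have treated only orders that are powers of two. Theorem 2 makes no claim about radii of attraction. We also leave open whether every set of $s<n$ orthogonal vectors produces $2^{\Omega(s)}$ stable states when $T=0$. Theorem 1 shows that any proof of such a bound must use states outside the span.

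## Appendix
## Polynomial Representation and Sign Representation

The vectors $X_a$, $a\in G$, form an orthogonal basis of the real functions on $G$, and $X_aX_b=X_{a+b}$ entrywise. They are the monomials in the variables $(-1)^{x_1},\dots,(-1)^{x_m}$, so expansion in this basis is the polynomial representation used in [3].

For a subspace $K\subseteq G$, let $K^\perp=\{a:a\cdot x=0\text{ for all }x\in K\}$. It has $n/|K|$ elements. The vectors $X_a$ with $a\in K^\perp$ are constant on the cosets of $K$, and by a dimension count they span all such vectors. Hence a vector avoids $K^\perp$ if and only if it sums to zero over every coset of $K$.

Let $K$ be a uniformly random subspace of size $\kappa$, and let $z_1,\dots,z_j$ be linearly independent. Then
$$\Pr(z_1,\dots,z_j\in K)=\prod_{i=0}^{j-1}\frac{\kappa-2^i}{n-2^i}\le\left(\frac\kappa n\right)^j. \tag{6}$$

*Definition:* On $\mathbb F_2^{2d}$, the inner product function is
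$$\phi(x)=(-1)^{x_1x_2+x_3x_4+\dots+x_{2d-1}x_{2d}}.$$
Its values sum to $2^d$, so it equals 1 on at least half of the points. Let $E$ be the set of the $3^d$ indices $a$ with $(a_{2i-1},a_{2i})\ne(0,0)$ for every $i$.

The following fact is folklore. See [2] for background on sign representations with few monomials.

*Lemma 5:* For every $b\in\mathbb F_2^{2d}$ there is a linear combination $p_b$ of the vectors $X_a$, $a\in E$, such that $p_b(x)X_b(x)\phi(x)>0$ for all $x$.

*Proof:* Let $d=1$. The four values of $g=\phi X_b$ have product $-1$, so their mean is $\pm1/2$. Subtract this mean from $g$ to obtain $p_b$. No sign changes, and $p_b$ has no constant term, so it is a combination of the three nonconstant monomials. For general $d$, multiply the polynomials obtained for the $d$ pairs of variables. □

*Example:* For $d=1$ and $b=0$, we have $\phi=(1,1,1,-1)$ and $p_0=\frac12(1,1,1,-3)$.
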